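# Which Prompts Get a Vote in RL: Margins, Vertices, and Delayed Forgetting

Claude

*Autonomous unpublished manuscript*

## Abstract

Cheng et al. (2026) show that reinforcement learning (RL) with a vanishing KL penalty transfers to a new prompt through a weighted vote of all training prompts. Their analysis needs at least as many features as prompts. Which prompts get a vote when there are more prompts than features? We answer this question for linear softmax strategy selection, assuming that RL fits its training set and that the data are nondegenerate. The parameters first grow along the max-margin direction. They then pass through a sequence of exponentially long plateaus and stop at a *vertex* of the margin polyhedron. An explicit walk gives the position and the exponential time scale of every plateau. With two strategies and $d$ generic features, exactly $d$ prompts vote in the limit. A target can switch between solved and forgotten $d-1$ times while the training error remains exponentially small. The forward KL penalty also abandons the max-margin solution, but in polynomial time, whereas a $\chi^2$ penalty retains it. Finally, we construct constant-margin distributions on which RL without a penalty solves every test prompt. With either KL penalty and $n$ training prompts, an $\Omega(d/n)$ fraction is lost at every sampling budget.

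## 1 Introduction

RL post-training commonly includes a small KL penalty toward the base model. Cheng et al. (2026) study the policy $\pi_{\rm RL}$ obtained by training to convergence and then sending the penalty coefficient $\beta$ to zero. For orthogonal prompt features, they prove that its strategy distribution on a target prompt $x'$ is the base distribution conditioned on

$$
\mathcal S(x')=\operatorname*{arg\,max}_{z}\sum_{i=1}^n c(x',x_i)\,\mathbf 1_{z\in\mathcal M(x_i)}. \tag{1.1}
$$

Here $\mathcal M(x_i)$ is the set of valid strategies for the training prompt $x_i$, and $c(x',x_i)$ measures feature overlap. Each training prompt thus votes for the strategies that solve it.

This formula arises because the regularized objective asks for a logit gain of exactly $1/\beta$ on every prompt, and independent features can meet all of these requests. With dependent features, the requests typically conflict, even when every prompt can be solved. How does RL settle the conflict, and which prompts then determine transfer?

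There are two natural guesses. Equation (1.1) is an interpolation formula, which suggests a least-squares fit to all prompts. The penalty vanishes, which suggests the max-margin solution. We show that neither guess is correct in general. The penalty pulls back any prompt whose gain exceeds $1/\beta$, and it pulls hardest on the prompt whose excess is smallest. Prompts are therefore pinned to the level $1/\beta$ one after another, until no free direction remains.

We make four contributions.

- We determine the small-$\beta$ trajectory on all exponential time scales, together with its limit. The features may be dependent, and the optimal regularized policy need not be representable (Theorem 3.1).
- We extend (1.1) to this setting and show that forgetting can occur late and repeatedly (Sections 3.2 and 3.3).
- We show that the forward KL penalty moves from the max-margin solution to the solution of a linear program at time of order $\beta^{-1}\log(1/\beta)$ (Section 4).
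- We prove that either KL penalty can cause a coverage loss of order $d/n$ on the training distribution itself. This order is tight up to a logarithm (Section 5).

## 2 Strategy Selection with Dependent Prompts

### 2.1 Policy model and optimization dynamics

A policy selects a strategy $z\in[M]$ with probability proportional to $\exp\langle\theta,\psi(x,z)\rangle$, where the features $\psi$ are frozen. The model of Cheng et al. is the case $\psi(x,z)=e_z\otimes\phi(x)$ with $\phi(x)\in\mathbb R^d$. We write $h=\theta-\theta_0$ for the displacement from the base parameter and $\pi_h$ for the resulting policy.

Each prompt has a nonempty valid set $\mathcal M(x)$. We take execution to be exact, so the reward is $R_h(x)=\pi_h(\mathcal M(x)|x)$. A frozen answer policy with a common success rate would only rescale time and $\beta$. The objective and its gradient flow are

$$
J_\beta(h)=\frac1n\sum_{i=1}^n\Big[R_h(x_i)-\beta\operatorname{KL}\big(\pi_h(\cdot|x_i)\,\|\,\pi_0(\cdot|x_i)\big)\Big],
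\qquad \dot h_t=\nabla J_\beta(h_t),\quad h_0=0. \tag{2.1}
$$

Let $\epsilon_i=1-R_h(x_i)$. We say that *KL-free RL solves the training set* if every $\epsilon_i$ tends to zero along the flow with $\beta=0$.

### 2.2 The margin polyhedron

Fix a valid strategy $z_i$ for each training prompt. A *comparison* is a pair $j=(i,z)$ with $z\ne z_i$, and its feature vector is

$$a_j=\psi(x_i,z_i)-\psi(x_i,z).$$

Let $\mathcal E$ contain the comparisons with $z$ valid and $\mathcal I$ those with $z$ invalid. We assume $\mathcal I\neq\emptyset$. The flow stays in $V=\operatorname{span}\{a_j\}$. Define the *slack* $s_j(u)=\langle a_j,u\rangle-\mathbf 1_{j\in\mathcal I}$ and the *margin polyhedron*

$$
\mathcal P=\{u\in V:\ s_j(u)=0\text{ for }j\in\mathcal E,\quad s_j(u)\ge0\text{ for }j\in\mathcal I\}.
$$

A comparison is *active* at $u$ if its slack is zero. The *max-margin point* $v_0$ is the point of least norm in $\mathcal P$, and $\gamma=1/\|v_0\|$.

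We will often use the *binary model*, in which $M=2$, $\psi(x,z)=e_z\otimes\phi(x)$, and each prompt has one valid strategy. Comparisons are then just prompts. In orthonormal coordinates, $a_i=\pm\sqrt2\,\phi(x_i)\in\mathbb R^d$, with the sign determined by the valid strategy.

**Assumption 1 (Fitting the training data).** The set $\mathcal P$ is nonempty. There are times $T_\beta\ge1$ at which, for every $i$ and as $\beta\downarrow0$,

$$
\epsilon_i=o(\beta),\qquad
\pi_h(\cdot|x_i)\to\pi_0(\cdot\,|\,x_i,\mathcal M(x_i)),\qquad
\log T_\beta+\|h\|=o(1/\beta). \tag{2.2}
$$

In words, RL learns the base policy conditioned on validity before the exponential time scale begins. Gaps to invalid strategies may differ across prompts. The assumption holds in the following cases.

**Proposition 2.1.** *Suppose $\mathcal P\ne\emptyset$. Assumption 1 holds if either*

- *(a) KL-free RL solves the training set, and $\|\psi(x_i,z)-\psi(x_i,z')\|<\gamma$ whenever $z,z'\in\mathcal M(x_i)$; or*
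- *(b) $\psi(x,z)=e_z\otimes\phi(x)$, and the $\phi(x_i)$ are nonzero and orthogonal.*

*Moreover, KL-free RL solves the training set if $\sum_i\epsilon_i<1$ at the base policy, or if $\mathcal E=\emptyset$ and $\langle a_j,a_l\rangle\ge0$ for all $j,l$.*

The distance condition in (a) is automatic when each prompt has one valid strategy. Case (b) is the feature assumption of Cheng et al. and allows arbitrary valid sets. The proof is in Appendix B.

## 3 Transfer and Delayed Forgetting

### 3.1 The pinning walk

The walk starts at $v_0$ and proceeds in stages. At the start of stage $k$, let $B$ be the active set at $v_{k-1}$, and let $Q$ be the orthogonal projection onto $\{a_j:j\in B\}^\perp$. Both are held fixed during the stage. A comparison is *movable* if $Qa_j\ne0$, and a *leader* is a movable comparison of least slack. If nothing is movable, the walk stops. Otherwise:

1. Let $j$ be the leader, and record its margin $\mu_k=\langle a_j,v_{k-1}\rangle>1$.
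2. Move with velocity $-Qa_j$. Whenever another comparison $l$ ties for the lead, replace $j$ by $l$ and continue.
3. End the stage when the leader's slack reaches zero, and call the endpoint $v_k$.

**Assumption 2 (No ties).** Each stage starts with one leader and has at most two leaders at any point before its end.

In the binary model, this holds for almost every choice of features with $\mathcal P\neq\emptyset$ (Lemma B.1).

At a switch from $j$ to $l$, the affine function $s_l-s_j$ has just decreased to zero. This gives the first inequality below, and adding $\|Qa_l-Qa_j\|^2$ gives the second:

$$
\langle Qa_l-Qa_j,\,Qa_j\rangle>0,\qquad \langle Qa_l-Qa_j,\,Qa_l\rangle>0. \tag{3.1}
$$

Hence $l$ becomes the sole leader and $\|Qa_l\|>\|Qa_j\|$. A stage therefore consists of at most $|\mathcal I|$ segments. Each stage stays in $\mathcal P$ and increases the rank of the active vectors. After $K\le\dim V-1$ stages these vectors span $V$, so $v_K$ is a vertex of $\mathcal P$. Define

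$$\tau_0=1,\qquad \tau_k=\max\{\mu_1,\dots,\mu_k\},\qquad \tau_{K+1}=\infty.$$

### 3.2 The implicit bias of a vanishing KL penalty

**Theorem 3.1 (Trajectory of RL).** *Under Assumptions 1 and 2, the flow (2.1) has the following behavior as $\beta\downarrow0$.*

- ***(I) Max-margin growth.*** *If $t=e^{\tau/\beta}$ with $0<\tau\le1$, then $\beta h_t\to\tau v_0$.*
- ***(II) Plateaus.*** *If $t=e^{\tau/\beta}$ with $\tau_k<\tau<\tau_{k+1}$, then $\beta h_t\to v_k$.*
- ***(III) Vertex limit.*** *For small $\beta$, the limit $h_\infty$ exists and $\|h_\infty-v_K/\beta\|\le e^{-c/\beta}$, where $c>0$ does not depend on $\beta$.*
- ***(IV) Training error.*** *Uniformly over $t\ge e^{1/\beta}$, we have $\sum_i\epsilon_i=e^{-(1+o(1))/\beta}$.*

**Corollary 3.2 (Transferability).** *Under the same assumptions, $\pi_{\rm RL}=\lim_{\beta\downarrow0}\pi_{h_\infty}$ exists. On every target $x'$, it is the base policy conditioned on*

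$$\mathcal S(x')=\operatorname*{arg\,max}_z\,\langle v_K,\psi(x',z)\rangle .$$

*In the binary model with $n\ge d$ and features outside a null set, the active set $B^\star$ at $v_K$ consists of exactly $d$ prompts, whose features form a basis. If $\phi(x')=\sum_{i\in B^\star}c_i\,\phi(x_i)$, then*

$$
\mathcal S(x')=\operatorname*{arg\,max}_z\sum_{i\in B^\star}c_i\,\mathbf 1_{z\in\mathcal M(x_i)}. \tag{3.2}
$$

Appendix A contains the proofs. **The voting rule survives, but only the prompts pinned by the walk cast a vote.** The other prompts matter only through their effect on which prompts are pinned. The walk depends on the features and valid sets alone, so every base policy satisfying Assumption 1 leads to the same vertex.

For orthogonal prompts, the minimum-norm problem splits across prompts. Symmetry among the invalid strategies then makes every comparison active at $v_0$. Thus $K=0$, and Corollary 3.2 reduces to (1.1). Orthogonality hides the walk because its start and end coincide.

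### 3.3 Forgetting after the training reward has saturated

Both examples below use the binary model, and we identify prompts with their signed features. All inner products between training prompts are nonnegative, so Proposition 2.1 applies to every base policy.

**The limit differs from max margin and from least squares.** Take $a_1=(1,0)$, $a_2=(2,1)$, and $a_3=(3,-1)$. Then $v_0=(1,0)$, $\tau_1=2$, and $v_1=(1,-1)$. The least-squares solution of $\langle a_i,u\rangle=1$ is $(4/9,2/9)$. The target $a'=(1,2)$ has positive margin under both $v_0$ and least squares, but margin $-1$ under $v_1$. RL learns this target and then forgets it permanently at time $e^{(2+o(1))/\beta}$.

**Forgetting can recur.** Take $a_1=e_1$ and $a_k=ke_1+e_k$ for $2\le k\le d$. Then $v_0=e_1$, and at $\tau=k$ the $k$th coordinate jumps from $0$ to $1-k$. The target

$$a'=e_1+\sum_{k=2}^d\frac{2(-1)^k}{k-1}\,e_k$$

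has margins $1,-1,1,\dots$ on successive plateaus. Its limiting success probability switches between one and zero $d-1$ times, which is the most that $K\le d-1$ allows.

By part (IV), the training error stays exponentially small throughout these reversals. **A long plateau in both training and target reward does not show that transfer has settled.**

## 4 Dependence on the Choice of Divergence

The penalty implemented in GRPO (Shao et al., 2024) differs from the one in (2.1). For a single on-policy decision, its expected gradient is that of the forward divergence $\operatorname{KL}(\pi_0\|\pi_h)$ (Vojnovic and Yun, 2025; Tang and Munos, 2025). We therefore compare several penalties in (2.1).

Suppose each training prompt has one valid strategy. Put $L=\log(1/\beta)$ and

$$
\bar a=\sum_{j=(i,z)}\pi_0(z|x_i)\,a_j,\qquad \mathcal P^\star=\operatorname*{arg\,min}_{u\in\mathcal P}\,\langle\bar a,u\rangle .
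$$

The set $\mathcal P^\star$ is a bounded face of $\mathcal P$. It is a vertex when the minimizer is unique.

**Theorem 4.1.** *Suppose $\mathcal E=\emptyset$ and KL-free RL solves the training set.*

- ***(I) No penalty.*** *We have $h_t/\log t\to v_0$ as $t\to\infty$.*
- ***(II) Forward KL.*** *Let $\beta\downarrow0$ and $t=t_\beta\to\infty$. If $\beta t/L\to0$, then $h_t/\log t\to v_0$. If $\beta t/L\to\infty$, then $\operatorname{dist}(h_t/L,\mathcal P^\star)\to0$.*
- ***(III) The penalty $\chi^2(\pi_h\|\pi_0)$.*** *We have $\lim_{\beta\downarrow0}\limsup_{t\to\infty}\|h_t/\log t-v_0\|=0$.*

Part (I) is the familiar max-margin bias, included for comparison. The proof is in Appendix C. **With the forward KL penalty, the departure from max margin takes only about $\beta^{-1}\log(1/\beta)$ time.** The destination also changes. It now depends on the base policy's mistakes through $\bar a$.

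## 5 Loss of Coverage on the Training Distribution

A vertex uses every direction in $V$ to make constraints active, including directions in which the features are arbitrarily faint. This has a statistical cost. For a prompt distribution $\mathcal B$, let

$$\operatorname{Pass@}N(\pi)=\mathbb E_{x'\sim\mathcal B}\big[1-(1-\pi(\mathcal M(x')|x'))^N\big].$$

**Theorem 5.1.** *Let $n\ge d\ge4$ and $0<\varepsilon\le1$. There is a distribution $\mathcal B$ in the binary model whose signed features have first coordinate in $[1/2,3]$ and remaining part of norm at most $\varepsilon$, with the following property. For $n$ independent training prompts from $\mathcal B$, there is an event $\Omega$ of probability $1-2^{-n}$ such that, for every fixed base parameter $\theta_0$:*

- ***(I)*** *On $\Omega$, KL-free RL has $\operatorname{Pass@}1\to1$.*
- ***(II)*** *Almost surely on $\Omega$, Assumptions 1 and 2 hold. For every $N$,*
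$$\mathbb E\big[\mathbf 1_\Omega\,\big(1-\operatorname{Pass@}N(\pi_{\rm RL})\big)\big]\ge\frac{d}{80n}.$$
- ***(III)*** *With the forward KL penalty, the same lower bound holds for the limit inferior as $\beta\downarrow0$ and $\beta t/L\to\infty$.*

The proof is in Appendix D. The order $d/n$ is tight up to a logarithm in the binary model. Every point of $\mathcal P$ is a halfspace consistent with the sample, and any consistent halfspace learner has expected error $O(d\log(en/d)/n)$ for $n\ge d$ (Blumer et al., 1989).

The base parameter may be a large multiple of $e_1$, so that the base policy succeeds with probability at least $0.99$ on every prompt. **A penalty toward an almost perfect base model can thus remove prompts that both the base model and KL-free RL solve.** This gives one mechanism for the reduced large-$N$ coverage observed by Yue et al. (2025), and it needs no distribution shift.

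## 6 Related Work

**Transfer and forgetting in RL.** The policy model, the vanishing-KL limit, and the voting rule are due to Cheng et al. (2026). They prove the rule for orthogonal features and note that it extends to independent ones. They also train the answer policy, which we hold fixed. Liang et al. (2026) show that a teacher's style preferences can cause forgetting under supervised fine-tuning while exact policy gradients avoid it. In our setting, forgetting is caused by the regularizer of RL itself.

**Policy gradient dynamics.** Mei et al. (2020) establish convergence rates for tabular softmax policies. Huang et al. (2026) prove that REINFORCE can need exponentially many steps to attain near-optimal reward, even with KL regularization. Our plateaus come after the reward has saturated. The preprint *Solvable Yet Lost* (2026) shows that learning from binary rewards can abandon solvable prompts and follow the max-margin direction of the others. Assumption 1 concerns the complementary case, in which all prompts are fitted.

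**Implicit bias and regularization.** Gradient descent on separable logistic regression selects the max-margin direction (Soudry et al., 2018), and a vanishing norm penalty selects the same direction (Ji et al., 2020). Lemma A.2 adapts the standard margin argument of Nacson et al. (2019). The closest work on output penalties is by Beck et al. (2026). They show that convex logit penalties replace margin maximization by logit clustering, which gives Fisher's discriminant for Gaussian data or quadratic losses. They also observe a delayed transition under weak regularization and prove an invariance to the scale of noise features. The same invariance is why Theorem 5.1 holds for every $\varepsilon$. The reverse KL penalty is bounded and nonconvex in the logits, so its limit has to be found by following the trajectory. To our knowledge, the vertex limit and its sequence of plateaus are new. A $\chi^2$ term was proposed for a different purpose, controlling overoptimization, by Huang et al. (2025).

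**Piecewise constant limits.** Pesme and Flammarion (2023) obtain a jump process for diagonal linear networks with vanishing initialization. Like them, we resolve the jumps by a change of clock. Moving from a feasible point to a vertex by successively activating constraints is known as purification in linear programming (Kortanek and Zhu, 1988). Theorem 3.1 identifies the particular purification rule that RL carries out.

## 7 Conclusion and Discussion

Once RL has fitted its training prompts, a small KL penalty continues to change how it transfers. The parameters move from the max-margin point to a vertex of the margin polyhedron, and the prompts active at that vertex decide which strategies survive on new inputs.

The results concern exact gradient flow, fixed execution, and the limit $\beta\downarrow0$ for a fixed dataset. We verify Assumption 1 only in the cases of Proposition 2.1, and we prove that Assumption 2 is generic only in the binary model. The reverse-KL plateaus are exponentially long, so they mainly explain what the limit $\pi_{\rm RL}$ represents. The forward-KL transition is the prediction more accessible to experiment.

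## Appendix A. Proofs for Transfer and Delayed Forgetting

Constants $c,C>0$ may change from line to line and never depend on $\beta$ or $t$. Let $A=\max_j\|a_j\|$ and $u=\beta h$. For $j=(i,z)$, write $p_j=\pi_h(z|x_i)$.

### A.1 Dynamics on the training prompts

For a fixed prompt $i$, regard $a_j$ and $s_j(u)$ as functions of $z$ that vanish at $z_i$. Let $\bar s_i$ be the mean of $s(u)$ under $\pi_h(\cdot|x_i)$. The regularized return $\mathbf 1_{z\in\mathcal M(x_i)}-\beta\log(\pi_h/\pi_0)$ equals $s(u)$ up to a constant in $z$. The policy gradient formula therefore gives

$$
\dot h=-\frac1n\sum_i\operatorname{Cov}_{\pi_h(\cdot|x_i)}\big(a,s(u)\big)
=-\frac1n\sum_{j=(i,z)}p_j\big(s_j(u)-\bar s_i\big)a_j. \tag{A.1}
$$

The right side grows at most linearly in $h$, so the flow exists for all time.

**Lemma A.1 (Fitting persists).** *If the first two conditions of (2.2) hold at $T_\beta$, they hold uniformly over $t\ge T_\beta$. Consequently, at those times,*

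$$
\langle a_j,h\rangle=o(1)\ \ (j\in\mathcal E),\qquad \pi_h(z_i|x_i)\ge c,\qquad c\le p_j\,e^{\langle a_j,u\rangle/\beta}\le C. \tag{A.2}
$$

*Proof.* Let $\bar\pi_i$ be the conditioned base policy and $k_i=-\log\pi_0(\mathcal M(x_i)|x_i)$. The quantity

$$\sum_i\Big[\epsilon_i/\beta+\operatorname{KL}\big(\pi_h(\cdot|x_i)\,\|\,\pi_0(\cdot|x_i)\big)\Big]$$

is nonincreasing and equals $\sum_ik_i+o(1)$ at $T_\beta$. Take any limit point $(\pi_i)$ of the training policies along $\beta\downarrow0$ and $t\ge T_\beta$. Since $\epsilon_i=O(\beta)$, each $\pi_i$ is supported on $\mathcal M(x_i)$. Its divergence from the base policy is therefore $k_i+\operatorname{KL}(\pi_i\|\bar\pi_i)$, which forces $\pi_i=\bar\pi_i$.

The KL terms thus tend to $k_i$, and so $\epsilon_i/\beta\to0$. Finally, (A.2) follows from

$$\frac{p_j}{\pi_h(z_i|x_i)}=\frac{\pi_0(z|x_i)}{\pi_0(z_i|x_i)}\,e^{-\langle a_j,h\rangle}.\qquad\blacksquare$$

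### A.2 The max-margin phase

Let $\Pi$ be the orthogonal projection onto $\{a_j:j\in\mathcal E\}^\perp$. For $j=(i,z)\in\mathcal I$ and $g\in\Pi V$, define

$$
b_j=\frac{\pi_0(z|x_i)}{\pi_0(\mathcal M(x_i)|x_i)},\quad q_j=b_je^{-\langle a_j,g\rangle},\quad F=\sum_{j\in\mathcal I}q_j,\quad \ell=-\log F,\quad\omega_j=\frac{q_j}F.
$$

The gradient of $\ell$ within $\Pi V$ is $\nabla\ell=\sum_j\omega_j\Pi a_j$. Since $\langle\nabla\ell,v_0\rangle\ge1$, we have $\gamma\le\|\nabla\ell\|\le A$.

**Lemma A.2 (Perturbed margin ascent).** *Suppose that, on an interval starting at $T\ge1$, a curve in $\Pi V$ satisfies*

$$\dot g=\lambda_tF\,(\nabla\ell+e_t),\qquad 0<\lambda\le\lambda_t\le1,\qquad\|e_t\|\le\eta\le\gamma/2.$$

*Put $S=1+\log T+\|g_T\|$. On this interval $F$ decreases, and*

$$
|\ell-\log t|\le CS,\qquad \|g_t-v_0\log t\|^2\le C\big(\eta\log^2t+S\log t+S^2\big).
$$

*The constant depends only on the data, the base policy, and $\lambda$.*

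*Proof.* The derivative of $e^\ell$ is $\lambda_t\langle\nabla\ell,\nabla\ell+e_t\rangle$, which lies in $[\lambda\gamma^2/2,\,2A^2]$. Also $|\ell(g_T)|\le CS$. Integrating, and treating $t\le2T$ and $t>2T$ separately, gives the first bound.

Next, $\|\dot g\|\le\lambda_tF(\|\nabla\ell\|+\eta)$ and $\dot\ell\ge\lambda_tF\|\nabla\ell\|(\|\nabla\ell\|-\eta)$. Hence $\|\dot g\|\le\gamma^{-1}(1+4\eta/\gamma)\dot\ell$, and

$$\|g_t\|\le\gamma^{-1}(1+4\eta/\gamma)\log t+CS.$$

For $j\in\mathcal I$, we have $\langle a_j,g_t\rangle\ge\ell+\log b_j\ge\log t-C_1S$. Thus $g'=g_t+C_1Sv_0$ lies in $(\log t)\mathcal P$ when $t>1$. Minimality of $v_0$ gives $\langle g',v_0\rangle\ge\gamma^{-2}\log t$, and therefore

$$\|g'-v_0\log t\|^2\le\|g'\|^2-\gamma^{-2}\log^2t.$$

Substituting the bound on $\|g_t\|$ proves the second claim. The case $t=1$ is immediate. $\blacksquare$

*Proof of Theorem 3.1(I) for $\tau<1$.* Let $g=\Pi h$ and $\kappa=1-\beta\ell(g)$. By Lemma A.1, uniformly over $t\ge T_\beta$, we have $\|h-g\|=o(1)$, $p_j=q_j(1+o(1))$ for $j\in\mathcal I$, and $F=o(1)$. In particular, $\kappa\le1$. For $j\in\mathcal I$,

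$$s_j(u)=-\kappa+\beta\log(b_j/\omega_j)+o(\beta).$$

Since $\omega\log\omega$ is bounded on $(0,1]$, it follows that $\sum_{j\in\mathcal I}p_j|s_j+\kappa|=O(\beta F)$.

Consider the maximal interval from $T_\beta$ on which $\kappa\ge(1-\tau)/2$. On it $\bar s_i=o(1)$, and projecting (A.1) gives

$$\dot g=\frac\kappa nF\,\big(\nabla\ell+o(1)\big).$$

Lemma A.2 applies with $\eta=o(1)$ and $S=o(1/\beta)$. Its first bound gives $\kappa=1-\beta\log t+o(1)$, so the interval contains $e^{\tau/\beta}$. Its second bound gives $\beta h_t\to\tau v_0$ at that time. $\blacksquare$

Letting $\tau\uparrow1$ slowly enough as $\beta\downarrow0$, we obtain times $t_0$ such that

$$T_\beta\le t_0\le e^{1/\beta},\qquad\beta\log t_0\to1,\qquad u(t_0)\to v_0. \tag{A.3}$$

### A.3 The pinning phase

**Lemma A.3 (Active comparisons stay pinned).** *Fix $v\in\mathcal P$, with active set $B$ and projection $Q$. Put $y=(I-Q)(u-v)$ and $\sigma=\min_{j\notin B}s_j(u)$, with $\sigma=\infty$ if every comparison is active. For $t\ge T_\beta$ and $u$ in a fixed bounded set,*

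$$
\frac n\beta\langle y,\dot y\rangle\le-c\,e^{-(1+A\|y\|)/\beta}\|y\|^2+C\,e^{-(1+\sigma)/\beta}\|y\|. \tag{A.4}
$$

*In particular, if $\delta\ge\sqrt\beta$ and $\beta$ is small, the condition $\|y\|\le\delta$ is preserved as long as $\sigma\ge2A\delta$.*

*Proof.* Let $\rho_j=\langle a_j,y\rangle$. The difference $s_j(u)-\rho_j$ vanishes on $B$ and is bounded elsewhere. By (A.1),

$$\frac n\beta\langle y,\dot y\rangle=-\sum_i\operatorname{Var}_i(\rho)-\sum_i\operatorname{Cov}_i(\rho,s-\rho),$$

where the subscript $i$ denotes moments under $\pi_h(\cdot|x_i)$.

Because $\rho$ vanishes at $z_i$, Cauchy–Schwarz gives $\operatorname{Var}_i(\rho)\ge\pi_h(z_i|x_i)\sum_{j=(i,z)}p_j\rho_j^2$. For $j\in B$, (A.2) gives $p_j\ge ce^{-(1+A\|y\|)/\beta}$. Also $\sum_{j\in B}\rho_j^2\ge c\|y\|^2$, since $y$ lies in the span of the active vectors. This yields the first term of (A.4).

The covariances are at most $C\|y\|\sum_{j\notin B}p_j$ in absolute value. Every $j\notin B$ belongs to $\mathcal I$, so (A.2) yields the second term.

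If $\|y\|=\delta$ and $\sigma\ge2A\delta$, the right side of (A.4) is negative whenever $c\delta>Ce^{-A\delta/\beta}$. This holds for $\delta\ge\sqrt\beta$ and small $\beta$. $\blacksquare$

*Proof of the remaining parts of Theorem 3.1.* Starting from (A.3), we construct times $t_0\le\dots\le t_K$ with

$$u(t_k)\to v_k,\qquad\beta\log t_k\to\tau_k.$$

Suppose $t_{k-1}$ has been constructed. Use $v=v_{k-1}$ in Lemma A.3, and set

$$\delta=\sqrt\beta+\|u(t_{k-1})-v\|=o(1),\qquad w=u-y=v+Q(u-v).$$

Let $w^\star(r)$, for $0\le r\le r^\star$, be stage $k$ of the walk, traversed with velocity $-Qa_j$ while $j$ leads.

**Step 1: a new clock.** The active comparisons do not contribute to $Q\dot u$. Thus

$$
\dot w=-\sum_{j\text{ movable}}f_j\,Qa_j,\qquad f_j=\frac\beta np_j\big(s_j(u)-\bar s_i\big).
$$

Define $r(t)=\int_{t_{k-1}}^t\sum_jf_j$, where sums in this stage run over movable comparisons. Let $t_k$ be the first time at which

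$$\sigma=2A\delta,\qquad\text{or}\qquad r=r^\star+1,\qquad\text{or}\qquad\|u-v\|=A(r^\star+1)+1.$$

Until then, $\|y\|\le\delta$ by Lemma A.3. Lemma A.1 gives $\bar s_i=o(\beta)$, while $2A\sqrt\beta\le s_j(u)\le C$ for movable $j$. Hence $f_j>0$, and (A.2) gives, uniformly,

$$\beta\log f_j=-\langle a_j,w\rangle+o(1). \tag{A.5}$$

In the clock $r$, the velocity of $w$ is a convex combination of the vectors $-Qa_j$, with weights $f_j/\sum_lf_l$. So $w$ is $A$-Lipschitz in $r$, and $\|u-v\|\le2\delta+Ar$. The third stopping condition therefore never occurs for small $\beta$. The time $t_k$ is finite, since $\sum_jf_j$ is bounded below for fixed $\beta$.

**Step 2: identifying the path.** By Arzelà–Ascoli, every sequence $\beta\downarrow0$ has a subsequence along which $r(t_k)\to\bar r$ and $w$ converges uniformly to a Lipschitz curve $\bar w$ on $[0,\bar r]$. Here each path is extended as a constant after it stops. We have $\bar w(0)=v$, and $\bar w$ stays in $\mathcal P$.

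By (A.5), a comparison that does not lead at $\bar w(r_0)$ has weight tending to zero uniformly near $r_0$. Consequently, for almost every $r$ near $r_0$,

$$\bar w'(r)\in\operatorname{conv}\{-Qa_j:\ j\text{ leads at }\bar w(r_0)\}.$$

While the leader is unique, $\bar w$ therefore follows the walk. At a switch from $j$ to $l$, there are no other leaders by Assumption 2. By (3.1), both $-Qa_j$ and $-Qa_l$ strictly increase $s_j-s_l$, so $l$ immediately becomes the sole leader. It follows that $\bar w=w^\star$ on $[0,\min(\bar r,r^\star)]$.

Suppose $\bar r<r^\star$. Then the stop was caused by $\sigma=2A\delta$, so some $j\notin B$ is active at $w^\star(\bar r)$. This is impossible before the end of the stage, because immovable slacks are constant and movable ones are still positive.

Suppose instead that $\bar r>r^\star$, and let $j$ lead on the last segment. For each leader $l$ at $v_k$, the function $s_l-s_j$ is nonnegative on that segment and vanishes at its end. Hence $\langle Qa_l,Qa_j\rangle\ge\|Qa_j\|^2>0$. Then $s_j(\bar w)$ becomes negative just after $r^\star$, which contradicts $\bar w\in\mathcal P$.

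Thus $\bar r=r^\star$ along every such subsequence, and $u(t_k)\to v_k$.

**Step 3: recovering time.** Let $m(w)=\min_{j\text{ movable}}\langle a_j,w\rangle$. By (A.5),

$$\frac{dt}{dr}=\exp\Big(\frac{m(w(r))+o(1)}\beta\Big).$$

The function $m(w^\star(r))$ is continuous and decreasing, with initial value $\mu_k$. The time needed to reach any fixed clock value in $(0,r^\star)$ is therefore $e^{(\mu_k+o(1))/\beta}$. The same holds for the total duration $t_k-t_{k-1}$. Hence $\beta\log t_k\to\max(\tau_{k-1},\mu_k)=\tau_k$, which completes the induction.

If $\tau_{k-1}<\tau<\tau_k$, then $\tau<\mu_k$. At time $e^{\tau/\beta}$, stage $k$ has begun and its clock is $o(1)$, so $u\to v_{k-1}$. The same argument covers $\tau=1$ when $K\ge1$, because $t_0\le e^{1/\beta}$ and $\mu_1>1$.

**Step 4: the vertex.** Apply Lemma A.3 with $v=v_K$ and $\delta=\sqrt\beta+\|u(t_K)-v_K\|$. Now $y=u-v_K$. On the ball $\|y\|\le\delta$, the quantity $\sigma$ is at least a constant $\sigma_0>0$. The flow therefore stays in this ball for all $t\ge t_K$. This completes (I) and (II).

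A bounded gradient trajectory of a real-analytic function converges to a critical point (Łojasiewicz, 1984). Letting $t\to\infty$ in (A.4) gives $\|y_\infty\|\le Ce^{-(\sigma_0-A\delta)/\beta}$. Dividing by $\beta$ proves (III).

Some comparison in $\mathcal I$ is active at $v_0$, since otherwise $v_0$ could be shortened. It remains active throughout the walk. In each stage and at the vertex, the comparisons in $B$ have slack $o(1)$ along the flow, and all others have positive slack. Hence $\min_{j\in\mathcal I}\langle a_j,u\rangle=1+o(1)$ uniformly over $t\ge t_0$. Together with (A.2), this proves (IV). $\blacksquare$

*Proof of Corollary 3.2.* By (III),

$$\pi_{h_\infty}(z|x')\propto\pi_0(z|x')\exp\big(\langle v_K,\psi(x',z)\rangle/\beta+o(1)\big),$$

which gives the first claim.

In the binary model, outside a null set, the $a_i$ span $\mathbb R^d$ and no $d+1$ of them lie on an affine hyperplane. The active vectors at a vertex span $\mathbb R^d$ and lie on such a hyperplane, so there are exactly $d$ of them. The score difference $\langle v_K,\psi(x,1)-\psi(x,2)\rangle$ is linear in $\phi(x)$. At each active prompt it equals $\mathbf 1_{1\in\mathcal M(x_i)}-\mathbf 1_{2\in\mathcal M(x_i)}$. This proves (3.2). $\blacksquare$

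## Appendix B. Proofs for the Assumptions

### B.1 Proof of Proposition 2.1

Moments below are taken under $\pi_h(\cdot|x_i)$. For each prompt, define

$$Y(z)=\mathbf 1_{z\in\mathcal M(x_i)},\quad H(z)=\langle h,\psi(x_i,z)\rangle,\quad W(z)=\langle v_0,\psi(x_i,z)-\psi(x_i,z_i)\rangle.$$

The function $W$ is zero on valid strategies and at most $-1$ on invalid ones. Hence

$$\operatorname{Cov}(W,Y)\ge\epsilon_i(1-\epsilon_i),\qquad\operatorname{Var}W\le C\epsilon_i. \tag{B.1}$$

**The KL-free flow.** We have $\frac d{dt}\sum_i\epsilon_i=-n\|\nabla J_0\|^2$. If the sum starts below one, every $1-\epsilon_i$ stays bounded away from zero. By (B.1), $\langle\nabla J_0,v_0\rangle\ge c\sum_i\epsilon_i$. The derivative of the sum is thus at most $-c(\sum_i\epsilon_i)^2$, and the sum tends to zero.

If $\mathcal E=\emptyset$, then $\dot h=\frac1n\sum_jp_j(1-\epsilon_i)a_j$. When all inner products are nonnegative, every margin is nondecreasing. Again $1-\epsilon_i$ stays bounded away from zero, and the same argument applies.

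**A criterion for fitting.** Suppose KL-free RL solves the training set. Fix $T_1\ge1$ at which its total error is below $1/4$. The regularized flow depends continuously on $\beta$ on $[0,T_1]$, the objective is nondecreasing, and the KL terms are bounded. For small $\beta$, we therefore have $\|h_{T_1}\|\le C$ and $\sum_i\epsilon_i\le1/2$ for all $t\ge T_1$.

Fix $\nu\in(0,1]$. Set $T=\beta^{-2/\nu}$, $L_T=\log T$, and $E=\frac12\|h-L_Tv_0\|^2$. Then

$$n\dot E=\sum_i\operatorname{Cov}(H-L_TW,\ Y-\beta H).$$

Up to a constant, $H=\log(\pi_h/\pi_0)$. This log-ratio is at most $C$, and its conditional mean over invalid strategies is at least $\log\epsilon_i-\log M$. Thus

$$\operatorname{Cov}(H,Y)\le\epsilon_i(1-\epsilon_i)\big(\log(1/\epsilon_i)+C\big).$$

Also $\beta L_T\operatorname{Cov}(W,H)\le\frac\beta2\operatorname{Var}H+C\beta L_T^2\epsilon_i$, and $\beta L_T^2\to0$. We combine these bounds with (B.1) and the inequality $\epsilon(\log(1/\epsilon)+b)\le e^{b-1}$ to obtain

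$$n\dot E\le\frac CT-\frac12\sum_i\big(\epsilon_i+\beta\operatorname{Var}H\big).$$

Integration gives

$$
\sup_{[T_1,T]}\|h-L_Tv_0\|\le\frac{L_T}\gamma+C,\qquad\int_{T_1}^T\sum_i\big(\epsilon_i+\beta\operatorname{Var}H\big)\,dt\le CL_T^2. \tag{B.2}
$$

Let $p_{\min}(t)$ be the least probability of a valid strategy on a training prompt. Put

$$X=\sum_i\epsilon_i/\beta+\sum_{j\in\mathcal E}\langle a_j,h\rangle^2.$$

The most likely valid strategy $z^\star$ has probability at least $1/(2M)$, and $\operatorname{Var}H\ge\pi(z)\pi(z^\star)(H(z)-H(z^\star))^2$. So (B.2) implies $\int_{T_1}^T p_{\min}X\,dt\le CL_T^2/\beta$. Suppose that

$$\int_{T_1}^Tp_{\min}\,dt\ge cT^\nu. \tag{B.3}$$

Then $X\le C\beta L_T^2=o(1)$ at some time in $[T_1,T]$. At that time $\|h\|=O(L_T)$, so (2.2) holds. It remains to establish (B.3).

**Case (a).** Let $\Delta<\gamma$ bound the feature distances between valid strategies of the same prompt. Since $W$ vanishes on valid strategies, (B.2) bounds their differences in $H$ by $\Delta(L_T/\gamma+C)$. Thus $p_{\min}\ge cT^{-\Delta/\gamma}$, and (B.3) holds with $\nu=1-\Delta/\gamma$.

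**Case (b).** The prompts evolve independently, according to

$$\dot H(z)=\lambda\,\pi(z)\big(U(z)-\mathbb EU\big),\qquad U=Y-\beta H,\qquad\lambda=\|\phi(x_i)\|^2/n.$$

Prompts with no invalid strategy do not move. We verify (B.3) for each remaining prompt separately, with $\nu=1/M$. Lemma A.1 and (B.2), applied to each prompt, then give (2.2) at the common time $T$.

At $\beta=0$, the reward satisfies $\dot R\ge\lambda R^2(1-R)^2/M$, so KL-free RL solves the prompt. Hence (B.2) holds, and $\beta H=o(1)$ on $[T_1,T]$. A valid strategy with the smallest $H$ then maximizes $U$. The minimum of $H$ over valid strategies is therefore nondecreasing, and it is at least $-C$.

Let $Z=\sum_z\pi_0(z)e^{H(z)}$ and $\Gamma(t)=1+\int_{T_1}^tZ^{-1}$. Then $p_{\min}\ge c/Z$. For every $z$, we have $\frac d{dt}e^{-H(z)}\le C/Z$, so $H(z)\ge-\log\Gamma-C$. The sum $\sum_zH(z)$ is identically zero, so $Z\le C\Gamma^{M-1}$. Thus $\dot\Gamma\ge c\Gamma^{1-M}$, which gives $\Gamma(T)\ge cT^{1/M}$. This proves (B.3). $\blacksquare$

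### B.2 Ties are exceptional

**Lemma B.1.** *Fix the initial active set $B_0$, its projection $Q_0$, and the vectors $Q_0a_j$ for $j\notin B_0$. Assumption 2 holds for almost every positive vector of initial slacks $(s_j(v_0))_{j\notin B_0}$. In the binary model, it holds for almost every choice of features with $\mathcal P\ne\emptyset$.*

*Proof.* The fixed vectors determine all the numbers $\langle a_l,Qa_j\rangle$ used by the walk. There are finitely many possible sequences of leaders, so fix one. We show inductively that, at the start of each stage, the vector of inactive slacks is a surjective linear function of the initial slacks. Given this, a tie at the start of the stage confines the initial slacks to a proper subspace.

A segment with leader $j$ translates the slack vector along the fixed direction $(\langle a_l,Qa_j\rangle)_l$. It ends on a hyperplane $\{s_l=s_j\}$ or $\{s_j=0\}$. By (3.1) and $Qa_j\ne0$, the direction is transverse to this hyperplane. If the segment starts at a switch, the direction is also transverse to the hyperplane of that switch.

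The endpoint of each segment is therefore a linear function of the initial slacks that maps onto its hyperplane. An additional leader at the endpoint again confines the initial slacks to a proper subspace. Outside these subspaces, the stage activates exactly one comparison, and the induction continues.

For the last claim, fix a candidate set $B_0$ and its feature vectors. These determine $v_0$, which is the minimum-norm solution of the active equations. For $j\notin B_0$, the linear map $a_j\mapsto(Q_0a_j,\langle a_j,v_0\rangle)$ is onto $\operatorname{range}(Q_0)\times\mathbb R$, because $v_0\neq0$ and $Q_0v_0=0$. Fubini's theorem and a union over $B_0$ finish the proof. $\blacksquare$

## Appendix C. Proof for the Choice of Divergence

*Proof of Theorem 4.1.* Since KL-free RL solves the training set, all margins eventually exceed one, and $\mathcal P\ne\emptyset$. Here $\Pi$ is the identity. Let $F_i=\sum_{j=(i,z)}q_j$, so that $\epsilon_i=F_i/(1+F_i)$.

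**Parts (I) and (III).** We have $\nabla J_0=\frac Fn(\nabla\ell+O(F))$. The gradient of the $\chi^2$ penalty on a prompt is $2\operatorname{Cov}(\psi,\pi_h/\pi_0)$. This is $O(F)$, since both functions are bounded and at most $F$ of the mass lies off $z_i$. Both flows thus satisfy

$$\dot h=\frac Fn\big(\nabla\ell+O(F+\beta)\big).$$

Given $0<\eta\le\gamma/2$, choose a fixed time $T\ge1$ at which the KL-free value of $F$ is sufficiently small in terms of $\eta$. For small $\beta$, the bound $C(F+\beta)$ on the error term is below $\eta$ at time $T$. It stays below $\eta$, because $F$ then decreases. Lemma A.2 gives $\limsup_t\|h_t/\log t-v_0\|^2\le C\eta$. Since $\eta$ is arbitrary, both claims follow.

**Part (II).** The flow is $\dot h=-\nabla G/n$, where

$$
G=\sum_i\Big[\epsilon_i+\beta\operatorname{KL}\big(\pi_0(\cdot|x_i)\|\pi_h(\cdot|x_i)\big)\Big]
=\sum_i\epsilon_i+\beta\langle\bar a,h\rangle+\beta\sum_i\log\big[(1+F_i)\,\pi_0(z_i|x_i)\big].
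$$

The set $\mathcal C=\{h\in V:F_i<1\text{ for all }i\}$ is convex. Cauchy–Schwarz gives $\nabla F_i\nabla F_i^\top\preceq F_i\nabla^2F_i$. Hence, on $\mathcal C$,

$$\nabla^2\epsilon_i\succeq\frac{1-F_i}{(1+F_i)^3}\,\nabla^2F_i\succeq0.$$

Both $\sum_i\epsilon_i$ and $G$ are therefore convex on $\mathcal C$.

Let $h^0$ be the KL-free flow, and fix $T$ at which its total error is below $1/4$. For small $\beta$, we have $\|h_T-h_T^0\|=O(\beta)$ and $G(h_T)<1/2$. Both flows then remain in $\mathcal C$.

The forward KL has bounded gradient, so convexity gives $\frac d{dt}\|h_t-h_t^0\|\le C\beta$. Thus $\|h_t-h_t^0\|\le C\beta t$. If $t\to\infty$ and $\beta t/L\to0$, then $\beta t=o(\log t)$, as one sees by treating $t\le\beta^{-1/2}$ and $t>\beta^{-1/2}$ separately. The first claim now follows from (I).

For the second claim, take $v^\star\in\mathcal P^\star$. At $Lv^\star$ we have $F=O(\beta)$. So $Lv^\star\in\mathcal C$ and $G(Lv^\star)=\beta L\langle\bar a,v^\star\rangle+O(\beta)$. Convexity gives

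$$\frac d{dt}\frac n2\|h_t-Lv^\star\|^2\le G(Lv^\star)-G(h_t).$$

Since $G(h_t)$ is nonincreasing and $\beta t/L\to\infty$, integration yields

$$G(h_t)\le G(Lv^\star)+\frac{CL^2}{t-T}=\beta L\big(\langle\bar a,v^\star\rangle+o(1)\big).$$

It follows that $F=O(\beta L)$, so $\langle a_j,h_t/L\rangle\ge1-o(1)$ for every $j$. It also follows that $\langle\bar a,h_t/L\rangle\le\langle\bar a,v^\star\rangle+o(1)$. The vector $\bar a$ is a positive combination of vectors spanning $V$. These inequalities therefore show that $h_t/L$ is bounded and that all its limit points lie in $\mathcal P^\star$. $\blacksquare$

## Appendix D. Proof for the Coverage Theorem

*Proof of Theorem 5.1.* Draw the signed feature from an equal mixture of two types:

- an *anchor* $\alpha e_1$, with $\alpha$ uniform on $[1/2,1]$;
- a *topic prompt* $\alpha e_1+\xi e_k$, with $\alpha$ uniform on $[2,3]$ and the topic $k$ uniform on $\{2,\dots,d\}$.

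Here $\xi=\pm\varepsilon\Lambda^{-U}$ with a uniform sign and $U$ uniform on $[0,1]$. All choices are independent, and the large constant $\Lambda$ is fixed below. Let $\Omega$ be the event that the sample contains an anchor.

**The assumptions and part (I).** All inner products are positive and $2e_1$ satisfies every margin constraint, so Proposition 2.1 applies. On $\Omega$, the max-margin point is $v_0=e_1/\alpha_{\min}$, where $\alpha_{\min}$ belongs to the smallest anchor. Every test prompt has positive margin under $v_0$. Part (I) follows from Theorem 4.1(I).

Almost surely, only the smallest anchor is active at $v_0$. Condition on its index and value, and on all types, topics, and values $\xi_i$. The remaining initial slacks have a joint density. Lemma B.1 therefore gives Assumption 2 almost surely.

**Every vertex makes errors.** Let $u$ be a vertex of $\mathcal P$. The anchor constraint gives $u_1\ge1$. Since the active vectors span $V$, each sampled topic $k$ contains an active prompt $i$. For that prompt,

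$$\xi_iu_k=1-\alpha_iu_1\le-u_1.$$

Hence $|u_k|\,\xi_{\max}\ge u_1$, where $\xi_{\max}$ is the largest $|\xi_i|$ in the topic. A test prompt of this topic with $\xi u_k<0$ and $|\xi|>3\xi_{\max}$ has negative margin.

Fix a topic, let $m$ be its number of training prompts, and put $\Omega'=\Omega\cap\{m\ge1\}$. Since $n\ge d\ge4$,

$$\Pr(\Omega')\ge1-e^{-1/2}-2^{-4}>0.33,\qquad\mathbb E[m+1]=\frac n{2(d-1)}+1\le\frac{2n}d.$$

Given the types and topics, with $m\ge1$, the probability that $|\xi|>3\xi_{\max}$ tends to $1/(m+1)$ as $\Lambda\to\infty$. A test prompt is a topic prompt with probability $1/2$, and it independently has the harmful sign with probability $1/2$. The probability of $\Omega$ together with such a test prompt therefore tends to

$$
\frac14\,\mathbb E\Big[\frac{\mathbf 1_{\Omega'}}{m+1}\Big]\ \ge\ \frac{\Pr(\Omega')^2}{4\,\mathbb E[m+1]}\ >\ \frac d{80n},
$$

where the first inequality is Cauchy–Schwarz. Fix $\Lambda$ large enough that this probability exceeds $d/(80n)$. By Corollary 3.2, a prompt with negative margin under $v_K$ has success probability zero under $\pi_{\rm RL}$. This proves (II).

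**Part (III).** For a sampled topic $k$, the coordinate $\bar a_k$ is the sum of $\xi_i\,(1-R_0(x_i))$ over that topic. It is a nonconstant analytic function of each of these $\xi_i$, so it is nonzero almost surely. Every $u\in\mathcal P^\star$ must then have an active prompt in the topic, since otherwise a small change of $u_k$ would lower $\langle\bar a,u\rangle$.

Thus $|u_k|\,\xi_{\max}\ge u_1\ge1$ throughout $\mathcal P^\star$, and convexity makes the sign of $u_k$ constant there. The test prompts described above consequently have negative margin on the whole compact set $\mathcal P^\star$. By Theorem 4.1(II), their success probabilities tend to zero. Fatou's lemma gives (III). $\blacksquare$
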